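# A Short Proof of the Hotta–Yoshise Complexity Bound for a Predictor-Corrector Smoothing Method for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta and Yoshise bounded the number of Newton iterations of a predictor-corrector smoothing method, based on the CHKS-function, for monotone linear complementarity problems with a feasible interior point. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions, with smaller constants. In the variables $x+y$ and $x-y$, the triangle inequality shows both that the Newton direction exists and that it is bounded. Every damped corrector step then lowers the residual by a fixed amount, and the iteration count follows.

## 1 Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ with

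$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x_iy_i=0\quad(i=1,\dots,n).$$

The following hypotheses are in force throughout.

**Assumption 1.1**

1. *$z^TMz\ge0$ for every $z\in\mathbb R^n$. The matrix $M$ need not be symmetric.*
2. *There is a point $(\mathring x,\mathring y)>0$ with $\mathring y=M\mathring x+q$.*

A smoothing method replaces the sign and complementarity conditions by smooth equations with a parameter $\mu>0$, and applies Newton's method while driving $\mu$ below a tolerance $\epsilon$. Here the equations are built from the Chen–Harker–Kanzow–Smale (CHKS) function

$$\phi(\mu,a,b):=a+b-s(\mu,a-b),\qquad s(\mu,t):=\sqrt{t^2+4\mu^2}.$$

Under Assumption 1.1, Hotta, Inaba and Yoshise [4] obtained an iteration bound of order $\epsilon^{-6}\log(1/\epsilon)$ for such a method. Hotta and Yoshise [5] lowered the order to $\epsilon^{-4}$ with a predictor-corrector algorithm. Burke and Xu [2] gave bounds logarithmic in $1/\epsilon$ when $M$ is a P-matrix or is symmetric positive definite. More recently, Dai, Diao, Liu and Zhang [3] proved polynomial iteration complexity for a different smoothing method, for symmetric cone programming.

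This note concerns the main result of [5], its Theorem 4.3. The only earlier proof known to us is the original one. It treats the predictor by a second-order expansion of the squared residual in $\mu$. It treats the corrector by passing to a scaled interior-point system and importing several estimates from [4], including upper and lower bounds on the scaling variables. Solvability of the Newton system is quoted separately.

The proof below quotes no lemma. A Lipschitz estimate handles the predictor. One triangle inequality replaces the scaled system, the lower bounds and the solvability result. The corrector steps are then counted by subtraction.

The ingredients have precedents.

- Monotonicity becomes nonexpansiveness in the variables $x\pm y$. This goes back to Minty [6] and underlies van Bokhoven's modulus algorithm (see [7, Section 9.2]).
- A damped Newton step lowers the residual by a fixed amount. This is a familiar argument; Polyak and Tremba [8, Section 4] give it for step sizes of the type used here.
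- Proposition 3.2 is the standard boundedness argument for monotone problems. It is the counterpart of [4, Proposition 4]; see also [1].

Our contribution is to combine these into a direct proof.

Section 2 recalls the algorithm, Section 3 proves three elementary estimates, and Section 4 counts the iterations. Section 5 contains closing comments.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Logarithms are natural.

## 2 The predictor-corrector smoothing method

As in [5, Section 2], fix a vector $h$ and numbers $\alpha,\beta$ with

$$h\ge e,\qquad 0<\beta<\alpha,\qquad \alpha+\beta<1. \tag{1}$$

At a point $(\mu,x,y)$ with $\mu>0$, let $\Phi$ be the vector with components $\phi(\mu,x_i,y_i)$, and put

$$r=r(\mu,x,y):=\Phi+\mu h,\qquad s_i:=s(\mu,x_i-y_i),\qquad T:=\operatorname{diag}\{(x_i-y_i)/s_i\}.$$

For $0<\rho<1$, define the neighborhood

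$$\mathcal N(\rho):=\{(\mu,x,y)\mid \mu>0,\ y=Mx+q,\ \|r(\mu,x,y)\|\le\rho\mu\}.$$

The definition in [5] also requires $\Phi\le0$. This holds automatically, because $|r_i|\le\rho\mu<\mu h_i$.

With $\mu$ held fixed, the Newton system for the equation $r=0$ is

$$\Delta y=M\Delta x,\qquad (\Delta x+\Delta y)-T(\Delta x-\Delta y)=-r. \tag{2}$$

This is system (6) of [5] with $\sigma_\mu=1$ and $\sigma_\phi=0$, since the matrices $D_x$ and $D_y$ there are $I-T$ and $I+T$. The step size is

$$\theta:=\min\Big\{1,\ \frac{\mu\|r\|}{2D}\Big\},\qquad D:=\|\Delta x\|^2+\|\Delta y\|^2. \tag{3}$$

We allow any reduction rate $\xi$ for $\mu$ that satisfies

$$0<\xi\le\frac{\beta}{\|h\|+\alpha+\beta}. \tag{4}$$

In particular $\xi<1/2$. The rate used in [5] is $\bar\xi:=\min\{\eta,1/2\}$, where $\eta$ is the positive root of

$$\big(\zeta-(\alpha+\beta)^2\big)\eta^2+2\kappa\eta=(\alpha+\beta)^2-\alpha^2, \tag{5}$$

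with $\zeta:=(\|h\|+2\sqrt n)^2+2\sqrt n$ and $\kappa:=\sqrt n\|h\|+(\alpha+\beta)^2$. Lemma 4.1 shows that $\bar\xi$ satisfies (4).

**Algorithm.**

**Step 0 (Initialization).** Take $(\mu_0,x^0,y^0)\in\mathcal N(\alpha)$ and $\epsilon\in(0,\mu_0]$. Put $k:=0$.

**Step 1 (Termination).** Stop if $\mu_k<\epsilon$.

**Step 2 (Predictor).** Put $\mu_{k+1}:=(1-\xi)\mu_k$ and $(\mu,x,y):=(\mu_{k+1},x^k,y^k)$.

**Step 3 (Corrector).** While $(\mu,x,y)\notin\mathcal N(\alpha)$, solve (2) at this point and replace $(x,y)$ by $(x,y)+\theta(\Delta x,\Delta y)$, with $\theta$ given by (3).

**Step 4.** Put $(x^{k+1},y^{k+1}):=(x,y)$, increase $k$ by one, and return to Step 1.

**Remark.**

1. For $\xi=\bar\xi$ this is the algorithm of [5], read as it is analyzed there. Formula (11) of [5] is a minimum, each Newton system is formed at the current inner iterate, and $h\ge e$ is a standing assumption.
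2. The condition $\epsilon\le\mu_0$ excludes only the case in which the algorithm stops at once.

## 3 Some basic estimates

The bounds are expressed through the constants of [5]:

$$\lambda:=(\alpha+\beta+\|h\|)\mu_0,\qquad m:=\min_i\{\mathring x_i,\mathring y_i\},$$

$$\gamma:=\frac{n\mu_0^2+(\mathring x+\lambda e/2)^T(\mathring y+\lambda e/2)}{m},\qquad \bar\gamma:=\max\{\gamma,\mu_0\}.$$

We begin with the derivatives of the scalar function $s$.

**Proposition 3.1** *For $\mu>0$ and $t\in\mathbb R$, the function $s=s(\mu,t)$ satisfies*

$$\text{(i)}\ \ 0<\frac{\partial s}{\partial\mu}\le2,\qquad \text{(ii)}\ \ \Big|\frac{\partial s}{\partial t}\Big|=\frac{|t|}{s}\le1-\frac{2\mu^2}{s^2},\qquad \text{(iii)}\ \ 0<\frac{\partial^2s}{\partial t^2}\le\frac1{2\mu}.$$

*Proof:* The three quantities equal $4\mu/s$, $\sqrt{1-4\mu^2/s^2}$ and $4\mu^2/s^3$, and $s\ge2\mu$. ∎

The interior point is needed only for the next proposition.

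**Proposition 3.2** *If $(\mu,x,y)\in\mathcal N(\alpha+\beta)$ and $\mu\le\mu_0$, then $\sum_i s_i\le\gamma$.*

*Proof:* Put $u:=x-\Phi/2$ and $v:=y-\Phi/2$. Then $2u_i=s_i+(x_i-y_i)$ and $2v_i=s_i-(x_i-y_i)$, so

$$u_i,v_i>0,\qquad u_i+v_i=s_i,\qquad u_iv_i=\mu^2.$$

Shift the interior point in the same way: $a:=\mathring x-\Phi/2$ and $b:=\mathring y-\Phi/2$. Since $0\le-\Phi=\mu h-r\le\lambda e$, we have

$$me\le a\le\mathring x+\lambda e/2,\qquad me\le b\le\mathring y+\lambda e/2.$$

Monotonicity gives $(u-a)^T(v-b)=(x-\mathring x)^TM(x-\mathring x)\ge0$. Therefore

$$m\sum_is_i\le b^Tu+a^Tv\le n\mu^2+a^Tb\le m\gamma.\qquad∎$$

The following estimate is the key to the proof.

**Proposition 3.3** *If $(\mu,x,y)\in\mathcal N(\alpha+\beta)$ and $\mu\le\mu_0$, then (2) has a unique solution, and it satisfies*

$$\|\Delta x-\Delta y\|^2\le D\le\frac{\gamma^4}{4\mu^4}\|r\|^2 .$$

*Proof:* Let $\Delta x$ be arbitrary and let $\Delta y=M\Delta x$. From $\|\Delta x\pm\Delta y\|^2=D\pm2\Delta x^TM\Delta x$ we get

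$$\|\Delta x-\Delta y\|\le\sqrt D\le\|\Delta x+\Delta y\|.$$

Propositions 3.1(ii) and 3.2 give $\|T\|\le1-2\mu^2/\gamma^2$. By the triangle inequality,

$$\|(\Delta x+\Delta y)-T(\Delta x-\Delta y)\|\ge(1-\|T\|)\sqrt D\ge\frac{2\mu^2}{\gamma^2}\sqrt D.$$

Thus the linear map $\Delta x\mapsto(\Delta x+\Delta y)-T(\Delta x-\Delta y)$ of $\mathbb R^n$ is injective, and (2) is uniquely solvable. At the solution, the left-hand side above equals $\|r\|$. ∎

## 4 The complexity analysis

We first check that the predictor does not leave $\mathcal N(\alpha+\beta)$.

**Lemma 4.1**

**(i)** *If $(\mu,x,y)\in\mathcal N(\alpha)$ and $\xi$ satisfies (4), then $((1-\xi)\mu,x,y)\in\mathcal N(\alpha+\beta)$.*

**(ii)** *The rate $\bar\xi$ satisfies (4).*

*Proof:* (i) By Proposition 3.1(i), $\partial r_i/\partial\mu$ lies in $[h_i-2,h_i]$. Since $h_i\ge1$, its absolute value is at most $h_i$. Hence

$$\|r((1-\xi)\mu,x,y)\|\le\alpha\mu+\xi\mu\|h\|\le(\alpha+\beta)(1-\xi)\mu,$$

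where the last inequality is a rearrangement of (4).

(ii) The quadratic term in (5) is positive, so $2\kappa\bar\xi\le(\alpha+\beta)^2-\alpha^2\le2\beta(\alpha+\beta)$. Also $\kappa\ge(\alpha+\beta)(\|h\|+\alpha+\beta)$, because $\sqrt n>\alpha+\beta$. Dividing gives (4). ∎

Next we measure the progress of one corrector step.

**Lemma 4.2** *Let $(\mu,x,y)\in\mathcal N(\alpha+\beta)$ with $\mu\le\mu_0$ and $r\ne0$. Let $r^+$ be the residual after the step given by (2) and (3). Then*

$$\|r^+\|\le\tfrac12\|r\|\quad\text{if }\theta=1,\qquad\qquad\|r^+\|\le\|r\|-\mu^5/\gamma^4\quad\text{if }\theta<1.$$

*Proof:* Since $r\neq0$, we have $D>0$. By Taylor's formula, (2) and Proposition 3.1(iii),

$$|r_i^+-(1-\theta)r_i|\le\frac{\theta^2}{4\mu}(\Delta x_i-\Delta y_i)^2 .$$

Sum these errors over $i$. Using $\|\Delta x-\Delta y\|^2\le D$ and $\theta D\le\mu\|r\|/2$, we obtain

$$\|r^+\|\le(1-\theta)\|r\|+\frac{\theta^2D}{4\mu}\le\|r\|-\frac\theta2\|r\|.$$

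This settles the case $\theta=1$. If $\theta<1$, then (3) and Proposition 3.3 give

$$\frac\theta2\|r\|=\frac{\mu\|r\|^2}{4D}\ge\frac{\mu^5}{\gamma^4}.\qquad∎$$

We can now prove the main theorem. Let $P_k$ denote the number of Newton iterations in Step 3 of outer iteration $k$.

**Theorem 4.3** *Suppose that Assumption 1.1, (1) and (4) hold. Then the algorithm is well defined and terminates, and the following bounds hold.*

**(i)** *At every outer iteration $k$,*

$$P_k\le\Big\lceil\frac{\beta\gamma^4}{\mu_{k+1}^4}\Big\rceil .$$

**(ii)** *The total number of Newton iterations satisfies*

$$\sum_kP_k\le\frac{16\beta\gamma^4}{\xi\epsilon^4}+\frac1\xi\log\frac{\mu_0}\epsilon+1 .$$

*In particular, for $\xi=\bar\xi$ we obtain both assertions of [5, Theorem 4.3]:*

$$P_k\le\Big\lceil2\max\Big\{\frac{2\cdot36\,\bar\gamma^4\alpha}{\mu_{k+1}^4},1\Big\}\Big\rceil,\qquad \sum_kP_k\le\Big\lceil\frac{2^{16}\bar\gamma^4}{\bar\xi\epsilon^4}\Big\rceil+3\Big(\frac1{\bar\xi}\log\frac{\mu_0}\epsilon+1\Big).$$

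*Proof:* (i) Assume inductively that $(\mu_k,x^k,y^k)\in\mathcal N(\alpha)$, and write $\mu=\mu_{k+1}$. By Lemma 4.1(i), Step 3 starts in $\mathcal N(\alpha+\beta)$. By Proposition 3.3 and Lemma 4.2, its steps are defined and remain in this set.

A step with $\theta=1$ ends the loop, since it leaves $\|r\|\le(\alpha+\beta)\mu/2<\alpha\mu$. So if a $p$-th step is taken, the preceding $p-1$ steps all had $\theta<1$. Just before the $p$-th step we therefore have

$$\alpha\mu<\|r\|\le(\alpha+\beta)\mu-(p-1)\mu^5/\gamma^4 .$$

Hence $p-1<\beta\gamma^4/\mu^4$. This proves (i). It also shows that the loop ends in $\mathcal N(\alpha)$, which completes the induction.

(ii) Let $K\ge1$ be the first index with $\mu_K<\epsilon$. From $\epsilon\le\mu_{K-1}\le\mu_0\exp(-\xi(K-1))$ and $\xi<1/2$ we get

$$K\le\frac1\xi\log\frac{\mu_0}\epsilon+1,\qquad \mu_K\ge\frac\epsilon2 .$$

Summing (i) backwards from the last iteration gives

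$$\sum_{k=0}^{K-1}P_k\le K+\frac{\beta\gamma^4}{\mu_K^4}\sum_{j\ge0}(1-\xi)^{4j}\le K+\frac{16\beta\gamma^4}{\xi\epsilon^4}.$$

The final assertion follows from Lemma 4.1(ii), $\beta<\alpha<1$ and $\gamma\le\bar\gamma$. ∎

For $h=e$, Corollary 4.4 of [5] gives the order $n\bar\gamma^4/\epsilon^4$. Theorem 4.3 lowers the factor $n$ to $\sqrt n$ with no change to the algorithm.

**Corollary 4.4** *Under the hypotheses of Theorem 4.3,*

$$\sum_kP_k\le\frac{32(\|h\|+\alpha)\gamma^4}{\epsilon^4}+\frac1\xi\log\frac{\mu_0}\epsilon+1 .$$

*If $h=e$, $\xi=\bar\xi$, and $\alpha,\beta$ are fixed, this is $O(\sqrt n\,\gamma^4/\epsilon^4)$.*

*Proof:* Put $\beta':=\xi(\|h\|+\alpha)/(1-\xi)$. Then $0<\beta'\le\beta$, and (4) holds with equality when $\beta$ is replaced by $\beta'$. Once $\xi$ is fixed, the iterates do not depend on $\beta$, and the replacement does not increase $\gamma$. Theorem 4.3(ii), applied with $\beta'$, gives the inequality, because $\beta'/\xi\le2(\|h\|+\alpha)$.

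For $h=e$ we have $\zeta\le11n$ and $\kappa\le2n$, so (5) yields $\bar\xi\ge\beta^2/(15n)$. Proposition 3.2 at the initial point gives $\gamma\ge2n\mu_0\ge\epsilon$. Hence $n\log(\mu_0/\epsilon)\le\gamma/\epsilon\le\gamma^4/\epsilon^4$, and the last two terms of the bound are $O(\gamma^4/\epsilon^4)$. ∎

## 5 Concluding remarks

The exponent four has a simple source. By Proposition 3.3, the Newton operator shrinks lengths by no more than a factor of order $(\mu/\gamma)^2$, and the step size (3) squares this factor. We have not improved the exponent, so the bound remains polynomial in $1/\epsilon$ and not in $\log(1/\epsilon)$.

The argument also covers two variants of the method. For $h=e$ and fixed $\alpha,\beta$, the largest rate allowed by (4) has order $1/\sqrt n$, whereas $\bar\xi$ has order $1/n$. In addition, the count uses the step size only through Lemma 4.2. It therefore remains valid for any line search along the Newton direction whose residual norm is no larger than that produced by (3).
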